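\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Si}{\Sigma}
\newcommand{\Ga}{\Gamma}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Asymptotic normality of a test for mean vectors]{A short proof of
asymptotic normality for a test of high dimensional mean vectors with unequal
covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short and self-contained proof of the central limit
theorem of Hu, Bai, Wang and Wang for their $k$-sample statistic. The known
martingale proofs expand the second moment of a sum of conditional variances or
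of squared differences. We observe that in high dimension each conditional
variance is already close to its own mean, so this expansion can be left out.
What remains is one variance inequality and Taylor's formula. The argument treats
all $k$ at once, makes no distinction between the null and the alternative, gives
an explicit error bound, and needs neither balanced samples nor a local
alternative.
\end{abstract}

\maketitle

\section{Introduction.}

When the number of variables exceeds the number of observations, the sample
covariance matrix is singular and the classical tests of multivariate analysis of
variance are not defined. A common remedy is to estimate the squared Euclidean
distances between the population means. The resulting statistics are easy to
write down, but the proofs of their asymptotic normality are usually long. In
this article, we show that a short proof is available.

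Let $X_{i1},\dots,X_{in_i}$, $i=1,\dots,k$, be $k\ge2$ independent random
samples in $\mathbb R^p$. The $i$-th population has mean $\mu_i$ and covariance
matrix $\Si_i$, with usual unbiased estimators $\bar X_i$ and $S_i$, and
$n=n_1+\dots+n_k$. The null hypothesis is
\[
  H_0:\ \mu_1=\dots=\mu_k .
\]
For two samples with a common covariance matrix, \citet{BS96} based a test on
$\|\bar X_1-\bar X_2\|^2$ corrected for its bias. \citet{CQ10} allowed
$\Si_1\ne\Si_2$ and used
\[
  \|\bar X_1-\bar X_2\|^2-n_1^{-1}\tr S_1-n_2^{-1}\tr S_2 .
\]
\citet{HBWW} added these statistics over all pairs of groups, which gives
\begin{align}
  T_n^{(k)}&=\sum_{i<j}\|\bar X_i-\bar X_j\|^2-(k-1)\sum_{i=1}^k n_i^{-1}\tr S_i
  \nonumber\\
  &=\sum_{i=1}^k\frac{2(k-1)}{n_i(n_i-1)}\sum_{r<s}X_{ir}'X_{is}
    -\sum_{i<j}\frac{2}{n_in_j}\sum_{r,s}X_{ir}'X_{js}.\label{T}
\end{align}
The second line shows that $ET_n^{(k)}=\sum_{i<j}\|\mu_i-\mu_j\|^2$. We study
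\[
  W_n=\frac{T_n^{(k)}-\sum_{i<j}\|\mu_i-\mu_j\|^2}{\sigma},
  \qquad \sigma^2=\Var\big(T_n^{(k)}\big)>0 .
\]

The assumptions of \citet{HBWW} are listed below. In them $k$ is fixed, while
the dimensions, parameters and distributions may vary with $n$.
\begin{itemize}
\item[(a):] $X_{ij}=\Ga_iZ_{ij}+\mu_i$, where $\Ga_i$ is $p\times m$, $m\ge p$
  and $\Ga_i\Ga_i'=\Si_i$. The $Z_{ij}$ are independent, identically distributed
  within each group, and have mean $0$ and covariance matrix $I_m$.
\item[(b):] The coordinates of $Z_{ij}$ satisfy $Ez_{ijl}^4\le K$ for a constant
  $K$, and
  $E(z_{ijl_1}^{\alpha_1}\cdots z_{ijl_q}^{\alpha_q})
  =E(z_{ijl_1}^{\alpha_1})\cdots E(z_{ijl_q}^{\alpha_q})$
  whenever $l_1,\dots,l_q$ are distinct and $\alpha_1+\dots+\alpha_q\le8$.
\item[(c):] Each ratio $n_i/n$ has a limit in $(0,1)$.
\item[(d):] $\tr(\Si_l\Si_d\Si_l\Si_h)=o[\tr(\Si_l\Si_d)\tr(\Si_l\Si_h)]$ for all
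  $d,l,h$.
\item[(e):] $(\mu_d-\mu_l)'\Si_d(\mu_d-\mu_h)
  =o[n^{-1}\tr\{(\sum_i\Si_i)^2\}]$ for all $d,l,h$.
\end{itemize}
Enlarging $K$ if necessary, we take $K\ge4$. Their main result is the following.

\begin{theorem}[\citealp{HBWW}, Theorem 1.1]\label{th1}
If (a)--(e) hold, then $W_n\stackrel{d}{\to}N(0,1)$ as $n,p\to\infty$.
\end{theorem}

Our proof yields an inequality for finite samples. Put
\[
  n_0=\min_i n_i,\qquad
  \delta=\max_{1\le i,j\le k}
  \frac{\{\tr(\Si_i\Si_j\Si_i\Si_j)\}^{1/2}}{\tr(\Si_i\Si_j)} .
\]
A denominator vanishes only when $\Si_i\Si_j=0$, and the ratio is then read as $0$.

\begin{theorem}\label{th2}
Assume (a) and (b), with the factorization in (b) required only for
$\alpha_1+\dots+\alpha_q\le4$. Let $n_0\ge2$, and let $\mu_1,\dots,\mu_k$ be
arbitrary. Then for every real $t$,
\begin{equation}\label{main}
  \big|Ee^{\ii tW_n}-e^{-t^2/2}\big|
  \le t^2\sqrt{\frac{K\delta}{2}}+|t|^3\sqrt{\frac{2K^3}{n_0}} .
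\end{equation}
\end{theorem}

Assumption (c) gives $n_0\to\infty$, and (d) with $d=h$ gives $\delta\to0$. Hence
Theorem \ref{th1} follows from Theorem \ref{th2} and the continuity theorem for
characteristic functions.

\begin{remark}
Assumption (e) is not used, and (c) is used only through $n_0\to\infty$. Since
$k$ does not appear in \eqref{main}, it may also grow with $n$, provided that
$\delta\to0$ and $n_0\to\infty$. By Slutsky's theorem, $\sigma$ can be replaced by
any ratio-consistent estimator. Under $H_0$, this is how \citet{HBWW} turn
Theorem \ref{th1} into a test.
\end{remark}

\begin{remark}
\citet{HBWW} write the moment condition as $Ez_{ijl}^4<\infty$. Their proof uses a
bound that is uniform in $n$ and $l$, as assumed by \citet{CQ10}, and we have made
this explicit in (b). Finiteness for each $n$ would not suffice. Indeed, take
$m=p=n$, $\Ga_i=I_p$, $\mu_i=0$, and independent coordinates equal to
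$\pm n^{3/2}$ with probability $1/(2n^3)$ each and to $0$ otherwise. Then (d) and
(e) hold, but $P(W_n=0)\ge1-1/n$.
\end{remark}

\section{Other proofs and comparisons}

The earlier proofs known to us, for Theorem \ref{th1} and its relatives, follow
one of two routes.

The first route is the martingale central limit theorem. Following \citet{CQ10},
\citet{HBWW} discard the linear part of $T_n^{(k)}$ by means of (c) and (e), and
apply Corollary 3.1 of \citet{HH80} to the rest. The main work is to show that the
sum $\eta_n$ of the conditional variances is concentrated. For this, $E\eta_n^2$
is expanded over six observation indices and sorted by group membership and by
coincidences among the indices. Its leading term has to be found exactly, because
it must cancel $(E\eta_n)^2$. The Lindeberg condition needs a second expansion.
The calculation is presented for $k=3$, with some parts left to analogy or to
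\citet{CQ10}.

The work closest to ours is that of \citet{YHTP}, who treat a more general linear
model with comparable sample sizes. They use only moment conditions of order four.
They also keep the linear part inside the martingale differences, as we do in
\eqref{dec} below, and so need no local alternative. They then apply the
inequality of \citet{HB70}. This requires the variance of the sum of the squared
differences, which they control through six families of trace sums.

The second route replaces the observations by Gaussian vectors. See \citet{WX22}
for two samples of unbalanced sizes, \citet{LZW23} for a growing number of groups
with a common covariance matrix, \citet{HLDG23} for general $U$-statistics of
degree two, and \citet{W26} for two samples under arbitrary alternatives. These
results remain informative when (d) fails, which ours does not. As a way to
Theorem \ref{th1}, however, the replacement is only a first stage. It leaves a
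Gaussian quadratic form, whose spectrum must be controlled and to which a further
limit theorem must be applied.

The proof below rests on one observation. The conditional variance of a single
martingale difference is the squared length of a random vector. By (d), no
direction carries a noticeable share of the variance of that vector, so its length
is nearly constant. This is an effect of high dimension, and it fails under $H_0$
when $p=1$. It allows us to exchange each difference for a \emph{scalar} normal
variable with a \emph{nonrandom} variance, and these variables add up to an exact
$N(0,1)$. Thus no covariance between two conditional variances is computed, no
Gaussian quadratic form appears, and no central limit theorem is quoted.

The two tools are classical. The exchange is the method of \citet{L22}, whose use
for martingales goes back to \citet{Levy35}. Lemma \ref{lem} is a form of the
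standard variance bound for quadratic forms, used in this model since
\citet{BS96}. A conditional variance with both a linear and a quadratic part is
also controlled by \citet[Lemma S14]{TLSD26}, for bilinear forms in scalar
variables. Our contribution is to notice that, applied one term at a time, these
tools prove the whole of Theorem \ref{th1}.

\section{Technical details}

We now prove Theorem \ref{th2}. For a matrix, $\|\cdot\|$ denotes the operator
norm and $\|\cdot\|_F$ the Frobenius norm.

List the vectors $Z_{ij}$ in any order as $\xi_1,\dots,\xi_n$. Let $g(a)$ be the
group of $\xi_a$ and let $Y_a=\Ga_{g(a)}\xi_a+\mu_{g(a)}$. By \eqref{T},
$T_n^{(k)}=\sum_{b<a}c_{ab}Y_a'Y_b$, where $c_{ab}=c_{ba}$ depends only on $g(a)$
and $g(b)$. Multiplying out and subtracting the mean, we get
\begin{equation}\label{dec}
  W_n=\sum_{a=1}^nD_a,\qquad D_a=\xi_a'U_a,\qquad
  U_a=u_a+\sum_{b<a}A_{ab}\xi_b,
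\end{equation}
where
\[
  u_a=\sigma^{-1}\sum_{b\ne a}c_{ab}\Ga_{g(a)}'\mu_{g(b)},\qquad
  A_{ab}=\sigma^{-1}c_{ab}\Ga_{g(a)}'\Ga_{g(b)}\quad(a\ne b).
\]
Given $\xi_1,\dots,\xi_{a-1}$, the variable $D_a$ has mean $0$ and variance
$\|U_a\|^2$. So the $D_a$ are uncorrelated, and
\begin{equation}\label{s}
  s_a^2:=ED_a^2=E\|U_a\|^2=\|u_a\|^2+\sum_{b<a}\|A_{ab}\|_F^2,
  \qquad \sum_{a=1}^ns_a^2=1 .
\end{equation}
The numbers $w_a=\|u_a\|^2+\sum_{b\ne a}\|A_{ab}\|_F^2$ are equal within each
group. Their sum is at most $2$, by \eqref{s} and $A_{ba}=A_{ab}'$. Therefore
\begin{equation}\label{small}
  s_a^2\le w_a\le 2/n_0 .
\end{equation}

It is enough to show that
\begin{equation}\label{ma1}
  \Var\big(\|U_a\|^2\big)\le2K\delta s_a^4,\qquad
  E|D_a|^3\le(3K)^{3/2}s_a^3,
\end{equation}
and that
\begin{equation}\label{ma2}
  \big|Ee^{\ii tW_n}-e^{-t^2/2}\big|\le\sum_{a=1}^n
  \Big\{\frac{t^2}{2}\sqrt{\Var\big(\|U_a\|^2\big)}
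  +\frac{|t|^3}{6}\big(E|D_a|^3+2s_a^3\big)\Big\}.
\end{equation}
Indeed, $(3K)^{3/2}+2\le6K^{3/2}$. So by \eqref{small} and \eqref{ma1}, the $a$-th
term in \eqref{ma2} is at most $s_a^2$ times the right-hand side of \eqref{main},
and $\sum_as_a^2=1$.

\subsection{Proof of \eqref{ma1}.}
Both bounds come from the following inequality.

\begin{lemma}\label{lem}
Let $\zeta=(\zeta_r)$ be a random vector whose coordinates have mean $0$, variance
$1$ and fourth moments at most $K$, where $K\ge4$. Suppose that their mixed
moments of total degree at most four factorize. If $U=u+B\zeta$ with $u$ and $B$
nonrandom, then
\[
  \Var\big(\|U\|^2\big)\le2K\|B\|^2\,E\|U\|^2
  \qquad\text{and}\qquad
  E\|U\|^4\le3K\big(E\|U\|^2\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $M=B'B$. Then $\|U\|^2=\|u\|^2+2u'B\zeta+\zeta'M\zeta$ has mean
$\|u\|^2+\tr M$. By the factorization, the variables $\zeta_r^2-1$ and
$\zeta_r\zeta_s$ $(r<s)$ are pairwise uncorrelated, and
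$\Var(\zeta_r\zeta_s)=1$. Hence
\[
  \Var(\zeta'M\zeta)=\sum_rM_{rr}^2(E\zeta_r^4-1)+4\sum_{r<s}M_{rs}^2
  \le K\tr(M^2)\le K\|B\|^2\tr M .
\]
Also $\Var(2u'B\zeta)=4\|B'u\|^2\le K\|B\|^2\|u\|^2$. The first claim follows from
$\Var(x+y)\le2\Var(x)+2\Var(y)$. It implies the second, because
$\|B\|^2\le\tr M\le E\|U\|^2$ and $1+2K\le3K$.
\end{proof}

For any two groups, $\Ga_i'\Si_j\Ga_i$ is nonnegative definite with largest
eigenvalue $\|\Ga_i'\Ga_j\|^2$, and its square has trace
$\tr(\Si_i\Si_j\Si_i\Si_j)$. Thus
\[
  \|\Ga_i'\Ga_j\|^2\le\{\tr(\Si_i\Si_j\Si_i\Si_j)\}^{1/2}
  \le\delta\tr(\Si_i\Si_j)=\delta\|\Ga_i'\Ga_j\|_F^2 .
\]
So the block matrix $B_a=(A_{a1},\dots,A_{a,a-1})$, with $B_1=0$, satisfies
\[
  \|B_a\|^2=\Big\|\sum_{b<a}A_{ab}A_{ab}'\Big\|
  \le\sum_{b<a}\|A_{ab}\|^2\le\delta s_a^2 .
\]
Now $U_a=u_a+B_a\zeta$ with $\zeta=(\xi_1',\dots,\xi_{a-1}')'$. This vector meets
the conditions of Lemma \ref{lem}, by (b) and the independence of its blocks.
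Hence $\Var(\|U_a\|^2)\le2K\delta s_a^4$ and $E\|U_a\|^4\le3Ks_a^4$.

Next condition on $U_a$, and apply the lemma with $\zeta=\xi_a$, $u=0$ and
$B=U_a'$. This gives $ED_a^4\le3K\,E\|U_a\|^4\le(3K)^2s_a^4$. Since
$E|D_a|^3\le(ED_a^4)^{3/4}$, we obtain \eqref{ma1}.

\subsection{Proof of \eqref{ma2}.}
Take $G_a\sim N(0,s_a^2)$, $a=1,\dots,n$, independent of each other and of the
data. Then $\sum_aG_a\sim N(0,1)$ and $E|G_a|^3\le2s_a^3$. With
$R_a=\sum_{b<a}D_b+\sum_{b>a}G_b$, we have the telescoping sum
\[
  Ee^{\ii tW_n}-e^{-t^2/2}
  =\sum_{a=1}^nE\big[e^{\ii tR_a}\big(e^{\ii tD_a}-e^{\ii tG_a}\big)\big].
\]
The pair $(\xi_a,G_a)$ is independent of $(R_a,U_a)$. Given $(R_a,U_a)$, the
variables $D_a$ and $G_a$ therefore have mean $0$ and second moments $\|U_a\|^2$
and $s_a^2$. Since $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6$ for real $x$, the $a$-th
term has modulus at most
\[
  \frac{t^2}{2}E\big|\|U_a\|^2-s_a^2\big|
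  +\frac{|t|^3}{6}\big(E|D_a|^3+E|G_a|^3\big).
\]
As $s_a^2=E\|U_a\|^2$, the first expectation is at most
$\sqrt{\Var(\|U_a\|^2)}$. This proves \eqref{ma2}, and with it Theorems \ref{th2}
and \ref{th1}. \qed

\end{document}
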